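# Finite-Sample False Discovery Bounds for SLOPE and Other Convex Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

SLOPE was designed to control the false discovery rate (FDR) of feature selection, but its finite-sample guarantee requires an orthogonal design. This paper derives finite-sample bounds for general convex losses and nonseparable convex penalties when the null features are conditionally independent. The selected null features are shown to lie among the rejections of a self-consistent test on independent uniform p-values. No condition is placed on the dimension, the sparsity or the non-null features. For logistic, robust and square-root SLOPE with Benjamini–Hochberg weights at level $q$, this gives $\mathrm{FDR}\le q\log(1/q)+q$, and modified weights attain any prescribed level. The worst case in our setting is at least $q\log(1/q)-q$. We also prove two conjectures of Kos and Bogdan on least-squares SLOPE, under a weaker sparsity condition than theirs.

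## 1 Introduction

Sparse regression is often used to decide which of many features matter, and the selected set then needs an error guarantee. If $R$ features are selected and $V$ of them are null, the false discovery proportion is $\mathrm{FDP}=V/\max\{R,1\}$, and its expectation is the FDR [1]. This paper studies the support of a solution of

$$\underset{b\in\mathbb R^p}{\text{minimize}}\quad L(Xb)+J(b),\tag{1}$$

where $X=[x_1,\dots,x_p]\in\mathbb R^{n\times p}$ is a design matrix, $L$ is a convex loss that depends on a response $y$, and $J$ is a convex penalty. The main example is SLOPE [4], defined by

$$J(b)=\sum_{r=1}^p\lambda_r|b|_{(r)},\qquad \lambda_1\ge\dots\ge\lambda_p\ge0,\tag{2}$$

where $|b|_{(1)}\ge\dots\ge|b|_{(p)}$. Its Benjamini–Hochberg (BH) weights are proportional to $z_r=\Phi^{-1}(1-qr/(2p))$ with $q\in(0,1)$.

For least squares with an orthogonal design and Gaussian noise, these weights give $\mathrm{FDR}\le q$ [4]. Other error rates can be controlled in the same setting [12]. However, the guarantees we know of for random designs are asymptotic. They include results for fixed $p$, surveyed in [3], and limits for Gaussian designs with $n$ proportional to $p$ [7]. Su and Candès [17, Section 1.4] left FDR control under sparse Gaussian models unproved, apart from an informal argument for strong signals. For the Lasso, approximate bounds on false selections are given in [6, 9].

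The closest result is due to Kos and Bogdan [11]. They proved $\mathrm{FDR}\to0$ for slightly inflated BH weights, assuming a Gaussian design and $k$ strong signals with $k^2\log p=o(n)$. They conjectured that sub-Gaussian entries suffice and that signal strength is irrelevant to FDR control [11, Remarks 2.2 and 2.3]. They also left generalized linear models for future work. Two dependencies make these questions difficult: the residual depends on the null columns, and the threshold faced by each feature depends on all the others.

In this article, we handle both dependencies by an exact coupling that holds for every $n$ and $p$. It yields finite-sample bounds for (1), determines the worst-case FDR up to $O(q)$, and proves both conjectures.

Two ingredients come from earlier work. The counting argument in Lemma 3 is of the type used for random convex programs [8, 10] and stopping sets [19]. The bound $q\log(1/q)+q$ for self-consistent tests [2] on independent null p-values is due to Su [16]. Our contribution is the reduction of a nonseparable regression problem to such a test.

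## 2 False discovery bounds for convex penalties

In this section, we state the coupling for the general problem (1). We assume that $L:\mathbb R^n\to\mathbb R$ is convex and bounded below, and that $J:\mathbb R^p\to\mathbb R$ is convex with $J(0)=0$. We write $b_S$ for $b$ with the coordinates outside $S$ set to zero, and $b_{-i}$ for $b$ with coordinate $i$ set to zero.

### 2.1 Entry prices

We call $\lambda_1\ge\dots\ge\lambda_p\ge-\infty$ *entry prices* of $J$ if

$$J(b)-J(b_{-i})\ge\lambda_r|b_i|\qquad\text{whenever } b_i\ne0\text{ and }\|b\|_0\le r.\tag{3}$$

The weights of SLOPE are entry prices by the rearrangement inequality. In particular, OSCAR [5], with penalty $a_1\|b\|_1+a_2\sum_{i<j}\max\{|b_i|,|b_j|\}$, has $\lambda_r=a_1+a_2(p-r)$.

The clustered Lasso [15], with penalty $a_1\|b\|_1+a_2\sum_{i<j}|b_i-b_j|$, has $\lambda_r=a_1+a_2(p-2r+1)$. Indeed, $|b_i-b_j|-|b_j|$ equals $|b_i|$ if $b_j=0$ and is at least $-|b_i|$ otherwise. Adding a ridge or group Lasso term to any penalty preserves (3).

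### 2.2 Conditions on null features

Let $H\subset\{1,\dots,p\}$ be the set of null features. We define the *score set*

$$\mathcal U=\{u\in\mathbb R^n:\ -u\in\partial L(z)\text{ and }u^\top z\ge0\text{ for some }z\}.$$

We use three conditions, in which $W$ is a random element that need not be observed.

- **(A1)** The functions $L,J$, the prices, and the columns $x_j$ with $j\notin H$ are determined by $W$. The columns $x_i$ with $i\in H$ are conditionally independent given $W$.
- **(A2)** There are $t_1\le\dots\le t_p\le1$, determined by $W$, such that $P(|x_i^\top u|\ge\lambda_r\mid W)\le t_r$ for all $i\in H$, all $r$ and each fixed $u\in\mathcal U$.
- **(A3)** Either $L$ is differentiable, or $L(z)=\ell(y-z)$, where $\ell$, $J$ and the prices are nonrandom and $y$ has a density given $X$.

Typically $W$ consists of $y$ and the non-null columns. Those columns may be arbitrarily many and arbitrarily correlated, and the loss may be misspecified. Condition (A2) concerns one column and one fixed vector, so it is an ordinary tail bound. Condition (A3) is used only to make dual solutions unique.

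### 2.3 Coupling with independent p-values

For a solution $\hat b$ of (1), let $R=\|\hat b\|_0$ and $V=\#\{i\in H:\hat b_i\ne0\}$.

**Theorem 1.** *Assume (A1)–(A3). On an extension of the probability space, there exist independent uniform variables $(U_i)_{i\in H}$ on $(0,1)$, independent of $W$, such that almost surely every nonzero solution $\hat b$ of (1) satisfies*

$$\{i\in H:\hat b_i\ne0\}\subset\{i\in H:U_i\le t_R\}.\tag{4}$$

The proof is given in Appendix A. It replaces $J$ by a sequence of majorants, each of which imposes a fixed threshold on new features. It then finds an exact distribution for each majorant and joins these distributions in one coupling. The next two corollaries hold for any measurable choice of solution.

**Corollary 1.** *Assume (A1)–(A3) with $t_r\le qr/p$ for all $r$. Then, for all $\gamma,\epsilon>0$ and $1\le r\le p$,*

$$P(\mathrm{FDP}\ge\gamma)\le\frac q\gamma,\qquad \mathrm{FDR}\le q\log\frac1q+q,\tag{5}$$

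$$P(R\ge r,\ \mathrm{FDP}\ge q+\epsilon)\le\frac{q}{r\epsilon^2},\qquad \mathrm{FDR}\le q+2\sqrt{\frac qr}+P(0<R<r).\tag{6}$$

By (6), the logarithm comes only from small selected sets, and $\mathrm{FDR}\le q+o(1)$ whenever $R\to\infty$ in probability.

The logarithm can be removed in finite samples by raising the first prices. Fix $\gamma,\alpha\in(0,1)$. For an integer $v\ge1$, let $m_v\in(0,v)$ solve

$$e^{-m_v}(em_v/v)^v=\frac{\alpha}{v(v+1)},$$

and put $\mu_v=\min_{w\ge v}m_w$.

**Corollary 2.** *Assume (A1)–(A3) with $t_r=\mu_{\lfloor\gamma r\rfloor+1}/p$. Then $P(\mathrm{FDP}>\gamma)\le\alpha$ and $\mathrm{FDR}\le\gamma+\alpha$. Moreover, $\mu_v/v\to1$, so these thresholds are asymptotic to the BH thresholds $\gamma r/p$ as $r$ grows.*

## 3 False discovery bounds for SLOPE

In this section, we give SLOPE weights that satisfy (A2), and we show that (5) is sharp to leading order as $q\to0$.

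### 3.1 Choice of weights

Suppose $\|u\|\le B$ on $\mathcal U$. If the null columns are $N(0,\tau^2I_n)$ given $W$, then (A2) holds for $\lambda_r=\tau B\,\Phi^{-1}(1-t_r/2)$. If they only satisfy $E[e^{v^\top x_i}\mid W]\le e^{\tau^2\|v\|^2/2}$ for all $v$, then it holds for $\lambda_r=\tau B\sqrt{2\log(2/t_r)}$.

**Table 1.** Bounds on the score set.

| Loss | $L(z)$ | $B$ |
|---|---|---|
| Square root | $\sqrt n\,\lVert y-z\rVert$ | $\sqrt n$ |
| Absolute | $\lVert y-z\rVert_1$ | $\sqrt n$ |
| Huber with threshold $c$ | $\sum_a h_c(y_a-z_a)$ | $c\sqrt n$ |
| Least squares | $\frac12\lVert y-z\rVert^2$ | $\lVert y\rVert$ |
| Logistic, $y_a=\pm1$ | $\sum_a\log(1+e^{-y_az_a})$ | $\sqrt n/2$ |

The first three bounds are Lipschitz constants, and the fourth follows from $u^\top(y-u)\ge0$. For the logistic loss, put $w=|u_a|\in(0,1)$. Then $u_az_a=w\log\frac{1-w}{w}$, so

$$\tfrac14-u_a^2-\tfrac12u_az_a=wf(w),\qquad f(w)=\frac1{4w}-w+\frac12\log\frac w{1-w}.$$

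We have $f(1/2)=0$ and

$$f'(w)=\frac{(2w-1)(2w^2-w+1)}{4w^2(1-w)}.$$

Hence $f\ge0$, and summing over $a$ gives $\|u\|^2\le n/4-u^\top z/2\le n/4$. Therefore, with independent $N(0,I_n/n)$ null columns, logistic SLOPE with $\lambda_r=z_r/2$ satisfies (5) and (6) for every $n$, $p$ and label model.

An intercept is included by replacing $L(z)$ with $\min_cL(z+c\mathbf 1)$, provided the minimum is attained. This preserves (A3) and the bound $B$, and it forces $u^\top\mathbf 1=0$. By Hoeffding's inequality, the sub-Gaussian weights then apply whenever each null column has i.i.d. entries in an interval of length $2\tau$. Their distribution need not be known.

Correlated Gaussian designs can be treated by changing the regressors, as in latent-variable constructions of knockoffs [14]. Suppose the rows of $X$ are i.i.d. $N(0,\Sigma)$ with known $\Sigma\succeq\tau^2I_p$, and $y$ is conditionally independent of the null columns given the others. Using $X$ alone, sample a decomposition $X=F+G$ into independent matrices with rows $N(0,\Sigma-\tau^2I_p)$ and $N(0,\tau^2I_p)$. The null columns of $G$ are jointly independent of $y$, $F$ and the other columns of $G$. Hence our bounds apply to regression on $G$, with a differentiable loss that may depend on both $y$ and $F$.

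### 3.2 Worst-case false discovery rate

**Theorem 2.** *For $q\in(0,1)$, let $\mathrm{FDR}^*(q)$ be the supremum of the FDR over all problems satisfying (A1)–(A3) with $t_r=qr/p$. Then*

$$\left|\mathrm{FDR}^*(q)-q\log\frac1q\right|\le q.$$

*The lower bound already holds for least-squares SLOPE with Gaussian null columns and the BH weights of Section 3.1.*

The proof is given in Appendix B. The corresponding lower bound for multiple testing [16] lets an adversary inspect the null p-values. Here the response and the non-null columns are fixed in advance. Those columns are nearly collinear and have unequal norms, so the theorem does not assert that the logarithm occurs for i.i.d. designs.

## 4 Least squares with sub-Gaussian designs

In this section, we consider $L(z)=\frac12\|y-z\|^2$ with weights scaled by the noise level, which can be much smaller than $\|y\|/\sqrt n$. Let $y=X\beta+\xi$ and $H=\{i:\beta_i=0\}$. The entries of $\sqrt nX$ are independent with mean $0$, variance $1$ and moment generating function at most $e^{c_0^2s^2/2}$, for a fixed $c_0$. The noise is independent of $X$ and has i.i.d. entries from a fixed distribution with $E\xi_1^2=\sigma^2>0$ and $E|\xi_1|^3<\infty$.

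**Theorem 3.** *Fix $q\in(0,1)$ and $\delta>0$, and use SLOPE with $\lambda_r=\sigma(1+\delta)z_r$. If $k\ge1$, $k/p\to0$ and $k\log(p/k)/n\to0$, then*

$$\sup_{\|\beta\|_0\le k}\mathrm{FDR}\to0.$$

*If in addition $\|\beta\|_0=k$ and every nonzero $|\beta_j|$ is at least $c\lambda_1$ for a fixed $c>1$, then the expected fraction of non-null features selected tends to $1$.*

This extends Theorem 2.1 of [11] in both conjectured directions, and it replaces $k^2\log p=o(n)$ by $k\log(p/k)=o(n)$. The proof is given in Appendix C.

## 5 Conclusion

We reduced the false discoveries of convex penalized regression to a test on independent p-values. The penalty enters only through its entry prices, and the loss enters only through its score set. With BH thresholds, the worst-case FDR is $q\log(1/q)+O(q)$, and raising the first prices gives a prescribed level. The exact $O(q)$ term remains open. So does the behavior of the unmodified estimator when the null columns violate (A1).

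## 6 Broader Impact

The bounds allow the penalty of a sparse classifier or robust regression to be chosen from a target error rate. They rely on conditional independence of the null features, which often fails in observational data. They should not be reported without examining that condition, and they give no causal meaning to selected features.

## Appendix A: Proofs of Theorem 1 and Corollaries 1 and 2

Throughout the proof of Theorem 1, we condition on $W$. The claim is trivial if $H$ is empty or $t_1=1$. Otherwise, let $\bar r$ be the largest $r$ with $t_r<1$. Since $\mathcal U\supset-\partial L(0)$ is nonempty, (A2) gives $\lambda_r>0$ for $r\le\bar r$. For such $r$, define the convex function

$$J_r(b)=\max_{S\subset\{1,\dots,p\}}\left\{J(b_S)+\lambda_r\|b_{S^c}\|_1\right\}.$$

**Lemma 1.** *We have $J_r(b)\ge J(b)$, with equality if $\|b\|_0\le r$. Moreover, for every $b$ and $T$,*

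$$J_r(b)\ge J_r(b_T)+\lambda_r\|b_{T^c}\|_1.\tag{7}$$

*Proof.* Taking $S=\{1,\dots,p\}$ gives $J_r\ge J$. If $\|b\|_0\le r$, removing the coordinates in $S^c$ one at a time and applying (3) gives $J(b)\ge J(b_S)+\lambda_r\|b_{S^c}\|_1$. This proves the equality. For (7), add $\lambda_r\|b_{T^c}\|_1$ to the term indexed by $S$ in $J_r(b_T)$. The result is the term indexed by $S\cap T$ in $J_r(b)$. ∎

Fix $r\le\bar r$. For $T\subset H$, let $\mathcal B_T=\{b:b_i=0\text{ for }i\in H\setminus T\}$, and consider minimizing $L(Xb)+J_r(b)$ over $\mathcal B_T$. A minimizer $b$ exists, because (7) gives $J_r\ge\lambda_r\|\cdot\|_1$. The dual objective is the concave function

$$D_T(u)=-L^*(-u)-\sup_{b'\in\mathcal B_T}\{u^\top Xb'-J_r(b')\},$$

where $L^*$ is the convex conjugate.

Since $L$ and $J_r$ are finite, Fenchel duality [13, Section 31] shows that the dual maximum is attained and equals the primal minimum. A vector $u$ attains it exactly when $-u\in\partial L(Xb)$ and $b$ attains the supremum above. Comparing with $b'=0$ gives $u^\top Xb\ge J_r(b)\ge0$, so every maximizer lies in $\mathcal U$.

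Let $u_T$ be the maximizer of smallest norm. It is a measurable function of $(x_i)_{i\in T}$ alone. We write $u^r=u_H$ when the dependence on $r$ matters.

**Lemma 2.** *Let $S\subset T\subset H$ and $O=\{u:|x_i^\top u|<\lambda_r\text{ for all }i\in T\setminus S\}$. If $u_S\in O$ or $u_T\in O$, then $u_S=u_T$.*

*Proof.* For $u\in O$, inequality (7) shows that setting the coordinates in $T\setminus S$ to zero cannot decrease $u^\top Xb'-J_r(b')$. Thus $D_S=D_T$ on the open set $O$.

Let $u$ be one of $u_S,u_T$ that lies in $O$. It is a local maximizer of both concave functions, and hence a global maximizer of both. The two sets of maximizers are convex and coincide near $u$. Therefore $u$ minimizes the norm locally, and hence globally, on both sets. ∎

Next we define p-values. Let $Q_i$ be the conditional law of $x_i$, and let $(\omega_i)_{i\in H}$ be new independent uniform variables. Put

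$$P_i(u)=Q_i\{x:|x^\top u|>|x_i^\top u|\}+\omega_i\,Q_i\{x:|x^\top u|=|x_i^\top u|\}.$$

For each fixed $u$, these variables are independent and uniform. By (A2),

$$u\in\mathcal U\ \text{ and }\ |x_i^\top u|\ge\lambda_r\quad\Longrightarrow\quad P_i(u)\le t_r.\tag{8}$$

Although $u^r$ depends on all the null columns, its p-values have an exact distribution after censoring at $t_r$. We write $\vee$ for the maximum, taken coordinatewise for vectors.

**Lemma 3.** *For $r\le\bar r$, the variables $P_i(u^r)\vee t_r$, $i\in H$, are independent and distributed as $U\vee t_r$, where $U$ is uniform.*

*Proof.* Write $t=t_r$. Define the random set $A_T=\{i\in T:P_i(u_T)\le t\}$ and the event $E_S=\{A_S=S\}$. For $S\subset T$, we claim that

$$\{A_T=S\}=E_S\cap\{P_i(u_S)>t\text{ for all }i\in T\setminus S\}.\tag{9}$$

By (8), the left side implies $u_T\in O$ and the right side implies $u_S\in O$. In either case Lemma 2 gives $u_S=u_T$, so each side implies the other.

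Both $E_S$ and $u_S$ are determined by $(x_i,\omega_i)_{i\in S}$. Given these variables, the $P_i(u_S)$ with $i\in H\setminus S$ are independent and uniform. Hence $P(A_T=S)=P(E_S)(1-t)^{|T\setminus S|}$. Summing over $S$ gives

$$\sum_{S\subset T}P(E_S)(1-t)^{|T\setminus S|}=1\qquad\text{for every }T\subset H.$$

By induction on $|T|$ and the binomial theorem, $P(E_T)=t^{|T|}$. Thus $P(A_H=S)=t^{|S|}(1-t)^{|H\setminus S|}$. By (9), given $A_H=S$, the remaining p-values are independent and uniform on $(t,1)$. ∎

Lemma 3 treats each level separately. The following lemma joins the levels without a union bound.

**Lemma 4.** *Let $K$ be a random vector in $\Omega=\{1,\dots,\bar r+1\}^H$, let $\rho\in\{1,\dots,\bar r\}$ be random, and let $\nu$ be a probability measure on $\Omega$. Suppose that*

$$P(\rho\le r,\ K\vee r=c)\le\nu\{\kappa:\kappa\vee r=c\}\qquad\text{for all }r\le\bar r\text{ and }c\in\Omega.\tag{10}$$

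*Then, on an extension of the space, there is $K'$ with law $\nu$ such that $K'\vee\rho=K\vee\rho$.*

*Proof.* Write $C(r,c)=\{\kappa:\kappa\vee r=c\}$. For each $r$ these cells partition $\Omega$, and the partitions become coarser as $r$ increases. We inductively construct nonnegative measures $\nu_r$ such that

$$\nu_1+\dots+\nu_r\le\nu,\qquad \nu_r(C(r,c))=P(\rho=r,\ K\vee r=c).$$

Suppose $\nu_1,\dots,\nu_{r-1}$ are constructed. Because the partitions are nested, their total mass on $C(r,c)$ is $P(\rho<r,\ K\vee r=c)$. By (10), the remainder $\nu-\sum_{s<r}\nu_s$ has mass at least $P(\rho=r,\ K\vee r=c)$ on that cell. On each cell, define $\nu_r$ by scaling the remainder down to this mass.

The masses of $\nu_1,\dots,\nu_{\bar r}$ sum to one, so $\sum_r\nu_r=\nu$. Given $\rho=r$ and $K\vee r=c$, draw $K'$ from $\nu_r$ conditioned on $C(r,c)$. ∎

*Proof of Theorem 1.* We first check that, almost surely, $D_H$ has a unique maximizer for each $r\le\bar r$. If $L$ is differentiable, every maximizer equals $-\nabla L(Xb)$ for a fixed primal minimizer $b$. In the other case of (A3),

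$$D_H(u)=y^\top u-\ell^*(u)-J_r^*(X^\top u).$$

For fixed $X$, its maximum is a finite convex function of $y$, and every maximizer is a subgradient of that function. A finite convex function is differentiable almost everywhere, and $y$ has a density given $X$. Uniqueness therefore holds with probability one, and so also conditionally on almost every $W$.

Let $\varphi(x)=\min\{r\le\bar r:x\le t_r\}$, with $\varphi(x)=\bar r+1$ if $x>t_{\bar r}$. Define

$$K_i=\varphi(P_i(u^{\bar r})),\qquad \rho=\min\{r:u^r=u^{r+1}=\dots=u^{\bar r}\}.$$

Let $\nu$ be the law of the vector obtained by applying $\varphi$ to independent uniform variables. On $\{\rho\le r\}$ we have $u^{\bar r}=u^r$. Moreover, $\varphi(x)\vee r$ is a function of $x\vee t_r$. Hence Lemma 3 implies (10).

Take $K'$ from Lemma 4, and draw each $U_i$ independently and uniformly from $\varphi^{-1}(K_i')$. Given $W$, the $U_i$ are independent and uniform, so they are also independent of $W$.

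Now let $\hat b$ be any nonzero solution of (1). If $R>\bar r$, then $t_R=1$ and (4) holds. Suppose $R\le\bar r$. By optimality, there is $\hat u$ with

$$-\hat u\in\partial L(X\hat b),\qquad X^\top\hat u\in\partial J(\hat b).$$

For $R\le r\le\bar r$, Lemma 1 gives $J_r\ge J$ with equality at $\hat b$. Thus $\partial J(\hat b)\subset\partial J_r(\hat b)$, and $(\hat b,\hat u)$ is a primal-dual optimal pair for the penalty $J_r$. By uniqueness, $u^r=\hat u$ for all these $r$. In particular, $\rho\le R$.

If $i\in H$ and $\hat b_i\ne0$, the subgradient inequality and (3) give

$$(x_i^\top\hat u)\,\hat b_i\ge J(\hat b)-J(\hat b_{-i})\ge\lambda_R|\hat b_i|.\tag{11}$$

Thus $|x_i^\top\hat u|\ge\lambda_R$, as shown for SLOPE in [11, Theorem 3.2]. By (8), $K_i\le R$. Therefore $K_i'\le K_i\vee\rho\le R$, which means $U_i\le t_R$. ∎

*Proof of Corollary 1.* Let $N(t)=\#\{i\in H:U_i\le t\}$ and $Z_r=N(qr/p)/r$. By (4), $\mathrm{FDP}\le Z_R$ when $R\ge1$.

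Given $Z_p,\dots,Z_{r+1}$, the count $N(qr/p)$ is binomial with $N(q(r+1)/p)$ trials and success probability $r/(r+1)$. Hence $Z_p,\dots,Z_1$ is a nonnegative martingale. Its mean is $q_0=q|H|/p\le q$, and $\operatorname{Var}Z_r\le q/r$. Doob's inequalities give

$$P\Big(\max_sZ_s\ge\gamma\Big)\le\frac q\gamma,\qquad P\Big(\max_{s\ge r}|Z_s-q_0|\ge\epsilon\Big)\le\frac q{r\epsilon^2},\qquad E\max_{s\ge r}|Z_s-q_0|\le2\sqrt{\frac qr}.\tag{12}$$

The first bound and $\int_0^1\min\{1,q/\gamma\}\,d\gamma=q+q\log(1/q)$ prove (5). The other two prove (6). ∎

*Proof of Corollary 2.* If $\mathrm{FDP}>\gamma$, then $V\ge v$ for $v=\lfloor\gamma R\rfloor+1$. By (4), $N(\mu_v/p)\ge v$. For each fixed $v$, the Chernoff bound gives this event probability at most $e^{-m_v}(em_v/v)^v=\alpha/(v(v+1))$. These bounds sum to $\alpha$, and the FDR bound follows from $\mathrm{FDP}\le1$.

Finally, $x=m_v/v$ satisfies $x-1-\log x=v^{-1}\log(v(v+1)/\alpha)\to0$. Thus $m_v/v\to1$, and hence $\mu_v/v\to1$. ∎

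## Appendix B: Proof of Theorem 2

The upper bound is (5). For the lower bound, we construct a design in which a null feature is selected together with as few non-null features as its correlation permits.

Fix integers $k,K\ge2$ and a number $M>1$. We take $p$ large and then let a parameter $A$ tend to infinity. Set $n=2$, $y=(1,0)^\top$, $L(z)=\frac12\|y-z\|^2$ and $\lambda_r=z_r$. The columns are

$$x_l=(\lambda_l,\ AM^l)^\top\quad(l\le k),\qquad x_i=(g_i,g_i')^\top\sim N(0,I_2)\quad(i>k),$$

where the Gaussian columns are independent and form $H$. Table 1 gives $B=1$, so (A1)–(A3) hold with $t_r=qr/p$.

The residual $\hat u=y-X\hat b$ is the projection of $y$ onto the dual feasible set. By the form of the dual norm of (2) [4], that set is

$$\mathcal D=\Big\{u:\ \sum_{j\le s}|X^\top u|_{(j)}\le\sum_{j\le s}\lambda_j\ \text{ for all }s\le p\Big\}.$$

Let $\mathcal G$ be the event that

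$$|g|_{(j)}<\lambda_j\quad(1\le j\le p-k),\qquad |g|_{(j)}<\lambda_{j+k}\quad(K\le j\le p-k).\tag{13}$$

Apply (12) to the two-sided p-values of the $g_i$. The first family of inequalities fails with probability at most $q$. Failure of the second requires $Z_r\ge K/(K+k)$ for some $r\ge K+k$. Thus $P(\mathcal G^c)\le q+\epsilon_K$, where $\epsilon_K\to0$ as $K\to\infty$ for fixed $k$, uniformly in $p$.

Define

$$\Delta=\frac{\lambda_1-\lambda_{K+k}}{M-1},\qquad r_0=\min\{r\le k:|g|_{(1)}>\lambda_r+\Delta\},$$

with $r_0=\infty$ if the set is empty. Fix null columns for which $\mathcal G$ holds and $r_0\le k$. Note that $r_0\ge2$ by (13). We show that $\mathrm{FDP}\ge1/r_0$ for all large $A$.

First, we locate $\hat u$. For large $A$, the strict inequalities (13) remain true with $x_i^\top u$ in place of $g_i$ whenever $\|u-y\|\le1/(AM^k)$. Consider $u^\circ=(1,-1/(AM^k))^\top$. As $p\to\infty$, we have $\lambda_{K+k}\to\infty$ and $\lambda_1-\lambda_{K+k}\to0$. So for large $p$,

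$$x_l^\top u^\circ=\lambda_l-M^{l-k}\in[0,\lambda_{K+k}]\qquad(l\le k).$$

For each $s$, fewer than $s$ entries of $|X^\top u^\circ|$ exceed $\lambda_s$. This follows from the first part of (13) when $s\le K+k$, and from the second part with $j=s-k$ otherwise. Hence $u^\circ\in\mathcal D$, and $\|\hat u-y\|\le1/(AM^k)$. Writing $\theta=-A\hat u_2$, we obtain $|\theta|\le M^{-k}$ and

$$x_l^\top\hat u=\lambda_l-\theta M^l+o(1)\qquad(l\le k,\ A\to\infty).$$

Second, we bound $R$. If $V\ge K$, then (11) gives $V$ null correlations of magnitude at least $\lambda_R\ge\lambda_{V+k}$. This contradicts (13) at $\hat u$. Hence $R<K+k$.

Third, apply the constraint of $\mathcal D$ with $s=r_0$ to the columns $x_1,\dots,x_{r_0-1}$ and the null column with the largest $|g_i|$. For large $A$, it gives

$$\theta\sum_{l<r_0}M^l\ge|g|_{(1)}-\lambda_{r_0}-o(1)>\Delta.$$

Thus $\theta>0$ and $\theta M^{r_0}>(M-1)\Delta=\lambda_1-\lambda_{K+k}$. For $r_0\le l\le k$, it follows that

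$$0<\lambda_k-1-o(1)\le x_l^\top\hat u\le\lambda_2-\lambda_1+\lambda_{K+k}+o(1)<\lambda_{K+k}.$$

By (11), none of these features is selected. At most $r_0-1$ non-null features are therefore selected.

Finally, $V\ge1$. Otherwise $\hat b$ would solve the problem restricted to the first $k$ columns. Zero also solves that problem, because $x_l^\top y=\lambda_l$ for $l\le k$. Uniqueness of the least-squares fit would give $\hat u=y$, contradicting $\theta>0$. Consequently,

$$\mathrm{FDP}\ge\frac V{V+r_0-1}\ge\frac1{r_0}.$$

Fatou's lemma now yields $\liminf_{A\to\infty}\mathrm{FDR}\ge E[1/r_0]-q-\epsilon_K$. As $p\to\infty$, Gaussian tail asymptotics give $\lambda_1(\lambda_1-\lambda_s)\to\log s$ for fixed $s$, and hence

$$P(r_0>r)=\{1-2\Phi(-\lambda_r-\Delta)\}^{p-k}\to\exp\{-qr(K+k)^{-1/(M-1)}\}\qquad(r\le k).$$

Letting $M$, $K$ and $k$ tend to infinity in this order, we obtain

$$\mathrm{FDR}^*(q)\ge\sum_{r\ge1}\frac{e^{-q(r-1)}-e^{-qr}}r-q=(e^q-1)\log\frac1{1-e^{-q}}-q\ge q\log\frac1q-q.\qquad∎$$

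## Appendix C: Proof of Theorem 3

We apply Theorem 1 to a modified loss with a smaller score set. We then show that the modification does not change the solutions. Assume $\sigma=1$. All estimates are uniform over $\|\beta\|_0\le k$, and the assumptions imply $\log p=o(n)$.

Choose $\eta=\eta_n\to0$ such that $k\log(p/k)=o(\eta^2n)$, and define

$$\mathcal K=\{a\xi+d:\ 0\le a\le1,\ \|d\|\le\eta\sqrt n\},\qquad \tilde L(z)=\max_{u\in\mathcal K}\Big\{u^\top(y-z)-\frac12\|u\|^2\Big\}.$$

The loss $\tilde L$ is convex, nonnegative and differentiable. Its negative gradient is the projection of $y-z$ onto $\mathcal K$, so its score set lies in $\mathcal K$. Taking $W$ to consist of $\xi$ and the non-null columns gives (A1) and (A3).

### C.1 False discoveries for the modified loss

We work on the event

$$n/2\le\|\xi\|^2\le(1+\delta/4)n,\qquad \|\xi\|_3^3\le2nE|\xi_1|^3,$$

which is determined by $W$ and has probability tending to one. The log moment generating function of an entry of $\sqrt nX$ is at most $s^2/2+C|s|^3$ for all $s$. This follows from Taylor's formula for $|s|\le1$ and from sub-Gaussianity for $|s|>1$.

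Since $z_1=o(\sqrt n)$, for large $n$ and $i\in H$ we have

$$\log E[e^{s x_i^\top\xi}\mid W]\le(1+\delta/2)s^2/2\qquad(|s|\le z_1).$$

The Chernoff bound with $s=\pm z_r$ and the Berry–Esseen theorem give

$$P\big(|x_i^\top\xi|\ge(1+\delta/2)z_r\mid W\big)\le\min\Big\{2e^{-(1+\delta/2)z_r^2/2},\ \frac{qr}p+O(n^{-1/2})\Big\}.$$

For $\|d\|\le\eta\sqrt n$, sub-Gaussianity gives

$$P\big(|x_i^\top d|\ge\delta z_r/2\mid W\big)\le2e^{-\delta^2z_r^2/(8c_0^2\eta^2)}.$$

Here $z_r\ge\Phi^{-1}(1-q/2)>0$ and $\eta\to0$. Using $e^{-z^2/2}\le C(1+z)\Phi(-z)$ for $z\ge0$, we obtain (A2) with

$$t_r=\min\{1,\ C(r/p)^{1+\delta/4},\ qr/p+o(1)\},\tag{14}$$

where the $o(1)$ term does not depend on $r$. In particular, $t_r\le q'r/p$ for all $r$ and large $n$, where $q'=(1+q)/2<1$. This uses the second term of (14) for small $r/p$ and the third term otherwise.

Put $\epsilon=(1-q')/2$ and fix an integer $\Gamma\ge1/\epsilon$. A solution with $R\ge\Gamma k$ has $\mathrm{FDP}\ge1-1/\Gamma\ge q'+\epsilon$. By (4) and (12), all solutions of the modified problem satisfy $R<\Gamma k$, except with probability at most $1/(\Gamma\epsilon^2)+o(1)$.

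For $r<\Gamma k$, (14) gives $t_r\le q_nr/p$ with $q_n=C(\Gamma k/p)^{\delta/4}\to0$. Applying (4) and (12) at level $q_n$ shows that the largest FDP among solutions with $R<\Gamma k$ tends to zero in probability.

### C.2 Equivalence with least squares

Let $m=(\Gamma+1)k$, and let $X_S$ be the submatrix with columns in $S$. The restricted isometry theorem for sub-Gaussian rows [18, Theorem 5.65] states that, for $\zeta\in(0,1)$ and $n\ge C\zeta^{-2}m\log(ep/m)$,

$$\max_{|S|\le m}\|X_S^\top X_S-I\|_{\mathrm{op}}\le\zeta\tag{15}$$

with probability at least $1-2e^{-c'\zeta^2n}$. Here $C$ and $c'$ depend only on $c_0$. Thus the left side of (15) is $o_P(1)$.

Given $\xi$, we have $Ee^{(x_j^\top\xi)^2/C}\le2$ for a suitable constant $C$. Jensen's and Markov's inequalities then give

$$\max_{|S|\le m}\|X_S^\top\xi\|^2\le Cm\log\Big(\frac1m\sum_{j=1}^pe^{(x_j^\top\xi)^2/C}\Big)=O_P(k\log(p/k)).\tag{16}$$

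Let $\tilde b$ solve the modified problem with $R<\Gamma k$. Put $h=\tilde b-\beta$, $S=\operatorname{supp}\beta\cup\operatorname{supp}\tilde b$ and $w=y-X\tilde b=\xi-Xh$. Let $u$ be the projection of $w$ onto $\mathcal K$. The vector $X^\top u\in\partial J(\tilde b)$ is a convex combination of signed permutations of $\lambda$. Since $z_j^2\le2\log(2p/(qj))$,

$$\|X_S^\top u\|^2\le\sum_{j\le m}\lambda_j^2=O(k\log(p/k)).\tag{17}$$

Let $\Pi$ be the orthogonal projection onto the column space of $X_S$. By (15)–(17), outside an event of vanishing probability, both $\|\Pi u\|$ and $\|\Pi\xi\|$ are at most $\eta\sqrt n/4$.

Let $a\xi$ be the projection of $w$ onto the segment $[0,\xi]$. Then $u=a\xi+d$, where

$$d=\theta(w-a\xi)=\theta(1-a)\xi-\theta Xh,\qquad \theta=\min\{1,\ \eta\sqrt n/\|w-a\xi\|\}.$$

The projection inequality for the segment gives $(1-a)\xi^\top d\le0$. Also,

$$\|\Pi d\|\le\|\Pi u\|+\|\Pi\xi\|\le\tfrac12\eta\sqrt n,\qquad \theta\|Xh\|\le\|\Pi d\|+\|\Pi\xi\|\le\tfrac34\eta\sqrt n.$$

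Therefore

$$\|d\|^2\le-\theta(Xh)^\top d\le\theta\|Xh\|\,\|\Pi d\|\le\tfrac38\eta^2n.$$

If $\theta<1$, then $\|d\|=\eta\sqrt n$, which is impossible. Hence $u=w$, and $\tilde b$ satisfies the optimality condition of least-squares SLOPE.

Every least-squares solution has the same fit $X\tilde b$, so it also satisfies the optimality condition of the modified problem. Section C.1 now gives $\limsup\sup_\beta\mathrm{FDR}\le1/(\Gamma\epsilon^2)$. Letting $\Gamma\to\infty$ proves the first claim.

For the second claim, take $\tilde b$ to be the chosen least-squares solution. For $j\in S$,

$$x_j^\top u+h_j=x_j^\top\xi-[(X^\top X-I)h]_j.$$

By (15)–(17), $\|h\|^2=O_P(k\log p)$. Also, $\sum_{j\in\operatorname{supp}\beta}(x_j^\top\xi)^2=O_P(k)$. Using (15) once more, we obtain

$$\sum_{j\in\operatorname{supp}\beta}(x_j^\top u+h_j)^2=o_P(k\log p).$$

Each missed non-null feature has $|h_j|\ge c\lambda_1$ and $|x_j^\top u|\le\lambda_1$. It therefore contributes at least $(c-1)^2\lambda_1^2$, which is of order $\log p$. So only $o_P(k)$ non-null features are missed, outside an event of probability at most $1/(\Gamma\epsilon^2)+o(1)$. Letting $\Gamma\to\infty$ completes the proof. ∎

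## References

[1] Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society, Series B*, 57:289–300, 1995.

[2] G. Blanchard and E. Roquain. Two simple sufficient conditions for FDR control. *Electronic Journal of Statistics*, 2:963–992, 2008.

[3] M. Bogdan and F. Frommlet. Identifying important predictors in large data bases – multiple testing and model selection. arXiv:2011.12154, 2020.

[4] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. J. Candès. SLOPE – adaptive variable selection via convex optimization. *Annals of Applied Statistics*, 9:1103–1140, 2015.

[5] H. D. Bondell and B. J. Reich. Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. *Biometrics*, 64:115–123, 2008.

[6] P. Breheny. Marginal false discovery rates for penalized regression models. *Biostatistics*, 20:299–314, 2019.

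[7] Z. Bu, J. M. Klusowski, C. Rush, and W. J. Su. Characterizing the SLOPE trade-off: a variational perspective and the Donoho–Tanner limit. *Annals of Statistics*, 51:33–61, 2023.

[8] M. C. Campi and S. Garatti. Wait-and-judge scenario optimization. *Mathematical Programming*, 167:155–189, 2018.

[9] E. Drysdale, Y. Peng, T. P. Hanna, P. Nguyen, and A. Goldenberg. The false positive control Lasso. arXiv:1903.12584, 2019.

[10] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25:569–590, 2001.

[11] M. Kos and M. Bogdan. On the asymptotic properties of SLOPE. *Sankhya A*, 82:499–532, 2020. arXiv:1908.08791.

[12] J. Liang, H. Chen, X. Zhang, W. Li, and X. Tang. Stepdown SLOPE for controlled feature selection. arXiv:2302.10610, 2023.

[13] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

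[14] M. Sesia, C. Sabatti, and E. J. Candès. Gene hunting with hidden Markov model knockoffs. *Biometrika*, 106:1–18, 2019.

[15] Y. She. Sparse regression with exact clustering. *Electronic Journal of Statistics*, 4:1055–1096, 2010.

[16] W. J. Su. The FDR-linking theorem. arXiv:1812.08965, 2018.

[17] W. Su and E. J. Candès. SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Annals of Statistics*, 44:1038–1068, 2016.

[18] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

[19] S. Zuyev. Stopping sets: Gamma-type results and hitting properties. *Advances in Applied Probability*, 31:355–366, 1999.
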